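# Nearly Instance-Optimal Planning from Every State of a Stochastic Knapsack

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many calls to a generative model a given stochastic knapsack instance requires. There are $K$ independent items, at most $d$ can be played, and the total reward is at most 1. Sizes may be continuous and correlated with rewards. We ask for a plan that, with probability $1-\delta$, is $\epsilon$-optimal from every state. On every instance and for every $\delta\le 1/8$, our algorithm makes $\tilde O(d^3)\,(N^*+K\log(1/\delta)/\epsilon)$ calls in expectation. Here $N^*$ is the cost of the best correct algorithm for that instance, even one designed specially for it. The overhead does not depend on the number of possible sizes or policies. Neither the term $K/\epsilon$ nor a factor of nearly $d$ can be removed. If optimality is required only from the initial state, no such result is possible at constant confidence: every algorithm loses a factor of nearly $1/\epsilon$ on some instance in which at most two items fit. For finite episodic MDPs with horizon $d$, a generative model and the same every-state requirement, our factor is $\tilde O(d^2)$, which is optimal up to logarithms.

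## 1 INTRODUCTION

In the stochastic knapsack problem, items with random sizes and rewards are inserted one at a time until a fixed capacity runs out. A technician filling a shift with repair jobs is a typical example. The length of a job is known only once it is done, and the best next job depends on the time that is left. Pike-Burke and Grünewälder (2017) considered the case in which the distributions are unknown but can be sampled. Their optimistic planner, `OpStoK`, shares samples between policies and is designed to do less work on easier instances.

Their analysis leaves open how many samples an instance actually needs. It requires discrete sizes and comes with no lower bound. Its confidence intervals pay for the logarithm of the number of policies, which is exponential in the depth. Moreover, each complete policy that `OpStoK` evaluates is sampled on the order of $1/\epsilon^2$ times. This can be wasteful. Two orderings of jobs that are sure to fit have the same value, and we need not estimate that value to see this.

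We aim at the strongest form of adaptivity. We want one algorithm that, on each instance, is nearly as cheap as any correct algorithm. The competitor may have been written by someone who knew the instance, although it must stay correct on the other instances too.

Whether this is possible depends on what the plan must achieve. If it must be near-optimal only from the empty knapsack, the competitor can spot-check the branches of a policy it already knows, while a general algorithm has to learn them all. We show that this creates a polynomial gap. Suppose instead that the plan must be near-optimal from every state, as is customary for MDPs with a generative model. Then the gap shrinks to a polynomial in the depth, apart from logarithms and an additive term of order $1/\epsilon$.

Three observations lead to this result. First, the cost of comparing two policies is governed by the effect of each item, taken alone, on the difference of their rewards. Interactions between items contribute only to the $1/\epsilon$ term. Second, a competitor that is correct from every state must be able to make such comparisons at every state. Third, comparing a plan with its one-step deviations is enough to halve its error, so we never need to estimate all policies.

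### 1.1 Related Work

For known distributions, approximation algorithms were given by Dean et al. (2008), Bhalgat et al. (2011) and Li and Yuan (2013). For unknown product distributions, Guo et al. (2021) give worst-case sample bounds, and Hu and Ghuge (2026) give regret bounds that cover the stochastic knapsack. We know of no earlier instance-wise characterization of its sample complexity.

The closest results concern pure exploration in bandits. Garivier and Kaufmann (2016) and Degenne and Koolen (2019) match instance-wise lower bounds as $\delta\to0$. When rewards are sums over a chosen set, Chen et al. (2017) express the lower bound as a convex program. They match it up to a factor that includes the logarithm of the number of sets, and show that such a factor can be necessary. Our complexity measure extends their program to nonlinear rewards. Our sampling rule follows the experimental designs of Soare et al. (2014) and Fiez et al. (2019).

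For MDPs with a generative model, instance-dependent upper bounds appear in Szörényi et al. (2014), Zanette et al. (2019) and Jonsson et al. (2020). Al Marjani and Proutiere (2021) give a non-convex lower bound for exact identification and attain a relaxation of it as $\delta\to0$. With online access, Wagenmaker and Jamieson (2022) and Narang et al. (2024) eliminate whole policies, the latter by estimating differences from a reference policy. Both take a union bound over the policy class.

We also borrow the decomposition of Hoeffding (1948), the performance difference identity of Kakade and Langford (2002), and the error-halving scheme of Sidford et al. (2018).

### 1.2 Our Contribution

Our main contribution is the algorithm `DiffPlan`, with the guarantee that it is nearly instance-optimal when plans must be good from every state (Theorem 6 and Corollary 7). This rests on a lower bound that applies to all correct algorithms (Theorem 5) and a comparison procedure that matches it (Proposition 3). Lemma 4 removes the need for discrete sizes. Proposition 8 gives a weaker guarantee for the initial state alone, when sizes are discrete. Theorem 9 shows which losses are unavoidable. These results concern sample complexity, and the running time for the knapsack is exponential in $d$.

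## 2 PROBLEM FORMULATION

There is a set $I$ of $K\ge2$ items. Item $i$ has an *outcome* $X_i=(C_i,R_i)$, its size and reward, with unknown law $\nu_i$. Different items are independent. We know the capacity $B$ and a number $\theta>0$ with $C_i\ge\theta$. Rewards are non-negative, and almost surely every set of total size at most $B$ has total reward at most 1. This is the normalization $\Psi(B)=1$ in the notation of Pike-Burke and Grünewälder (2017).

Each item can be played once. An item that does not fit earns nothing and ends the run. Hence at most
$$d=\min\{K,\lfloor B/\theta\rfloor+1\}$$
items are played. One *call* to the generative model returns a fresh outcome of one chosen item.

Throughout, $\epsilon\in(0,1/2]$ and $\delta\in(0,1/8]$. The letter $c$ denotes a universal constant, and $\tilde O$ hides powers of $\log(K/\epsilon)$.

### 2.1 Policies and Plans

A *state* $h=(S,b)$ consists of a set $S\ne I$ of used items and a budget $0\le b\le B-\theta|S|$. A *policy from $h$* is a deterministic rule that chooses unused items according to the sizes seen so far. It may stop or discard budget, although neither helps.

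A *scenario* is a vector $X=(X_1,\dots,X_K)$. Write $F_\Pi(X)\in[0,1]$ for the reward of policy $\Pi$ in scenario $X$, and $V(\Pi)=EF_\Pi$. Let $v^*(h)$ be the optimal value from $h$. The *gap* of a policy from $h$ is $\Delta(\Pi)=v^*(h)-V(\Pi)$.

Given a set $\mathcal H$ of states, a *plan* assigns a policy to each $h\in\mathcal H$. It is $\epsilon$-optimal if all these policies have gap at most $\epsilon$.

Fix a class of instances that is closed under reweighting: if it contains $\nu$, it contains every $\nu'$ for which each $\nu_i'$ has a density with respect to $\nu_i$. The class may therefore reveal the supports of the items. An algorithm is *$(\epsilon,\delta)$-correct on $\mathcal H$* if, on every instance in the class, it stops almost surely and returns an $\epsilon$-optimal plan with probability at least $1-\delta$. Let $\tau$ be its number of calls. Our benchmark is
$$N^*_{\mathcal H}(\nu,\epsilon,\delta)=\inf\{E_\nu\tau:\text{ the algorithm is }(\epsilon,\delta)\text{-correct on }\mathcal H\}.$$
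The infimum is taken separately for each $\nu$.

### 2.2 Layered Problems

A *layered problem* has $M$ states arranged in layers $0,\dots,d-1$, each with at most $K$ actions. An action reveals the outcome of one item. In a known way, this outcome determines a non-negative reward and either a state in the next layer or the end of the run. An item that has been revealed cannot be revealed at any subsequent state. The total reward from any state is at most 1. Policies may depend on the history of states, and the definitions above carry over.

If each knapsack item has a known list of at most $s$ sizes, the states reachable from $(\emptyset,B)$ form a layered problem with $M\le(Ks)^d$. A finite, time-inhomogeneous episodic MDP with horizon $d$ is another example. It has one item for each triple of time, state and action, so $M\le K$.

## 3 HIGH CONFIDENCE COMPARISONS

Let $G=F_\Pi-F_{\Pi'}$ for two policies. The *main effect* of item $i$ on $G$, and its variance, are
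$$G_i(x)=E[G\mid X_i=x]-EG,\qquad \sigma_i^2(G)=E\,G_i(X_i)^2 .$$
An item that contributes in the same way to both policies has no main effect, however noisy it is.

Given $n_i$ samples of each item $i$, let $\hat G$ be the average of $G$ over all $\prod_i n_i$ scenarios that can be assembled from them. This is the difference in value under the empirical distributions.

**Lemma 1** *If $n_i\ge m$ for all $i$, then $E\hat G=EG$ and*
$$\operatorname{Var}\hat G\le\sum_i\frac{\sigma_i^2(G)}{n_i}+\frac1{m^2}.$$

The main effects are unknown but cheap to learn. Let $\hat\sigma_i(G)$ be the value of $\sigma_i(G)$ under the empirical distributions of $m\ge2$ samples per item.

**Lemma 2** *We have $\sum_iE\big(\hat\sigma_i(G)-\sigma_i(G)\big)^2\le 30d/m$.*

Algorithm 1 uses these estimates to decide how often to sample each item. All comparisons in its list share the same samples.

**Algorithm 1:** `Compare`(list of differences $G$, accuracy $\alpha\le1$, odd integer $J$)

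1. Set $m=\lceil45\sqrt d/\alpha\rceil$.
2. Repeat $J$ times: draw $m$ fresh samples of every item and compute all $\hat\sigma_i(G)$. Let $\tilde\sigma_i(G)$ be the medians.
3. Minimize $\sum_in_i$ over real $n_i\ge m$, subject to $\sum_i\tilde\sigma_i(G)^2/n_i\le\alpha^2/16$ for every $G$.
4. Repeat $J$ times: draw $\lceil n_i\rceil$ fresh samples of each item $i$ and compute all $\hat G$. Return the medians.

**Proposition 3** *Suppose the list has $P$ entries. Let $n^\circ$ be a positive vector with $\sum_i\sigma_i^2(G)/n_i^\circ\le\gamma^2$ for each of them. With probability at least $1-P(K+1)e^{-J/8}$, `Compare` estimates every $EG$ to within $\alpha$ and makes at most*
$$J\Big(\frac{64\gamma^2}{\alpha^2}\sum_in_i^\circ+\frac{231K\sqrt d}{\alpha}\Big)$$
*calls. It never makes more than $JK(32/\alpha^2+231\sqrt d/\alpha)$ calls.*

## 4 ALGORITHMS

We first reduce a general knapsack to a layered problem, and then give the planner. Set $\delta'=\epsilon\delta/2$.

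### 4.1 A Random Grid of Budgets

A fixed grid is unsafe, since a tiny loss of budget can exclude a valuable item. We let the samples choose the grid instead. Set $\alpha_0=\epsilon/(2d)$ and draw
$$m_0=\Big\lceil\frac2{\alpha_0}\log\frac{2K^d}{\alpha_0\delta'}\Big\rceil$$
scenarios. The grid consists of 0 and the total sizes of all sets of at most $d$ items within each scenario. Let $\langle b\rangle$ be the largest grid point not exceeding $b$.

**Lemma 4** *With probability at least $1-\delta'$, every state satisfies $v^*(S,b)-v^*(S,\langle b\rangle)\le\alpha_0$.*

The *grid problem* is the knapsack in which the budget is rounded down to the grid at the start and after every item. It is a layered problem with $M\le K^d(1+m_0K^d)$. Its policies are valid knapsack policies.

### 4.2 Planning with Differences

Let $\pi$ map the states of a layered problem to actions. Write $\pi_h$ for the policy that follows $\pi$ from $h$. Write $\pi_{h,a}$ for the policy that takes action $a$ at $h$ and then follows $\pi$.

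Each round of Algorithm 2 estimates the advantages $V(\pi_{h,a})-V(\pi_h)$ and solves the problem that has these advantages as rewards. The values in that problem are already small, so a coarse estimate of the transitions suffices.

**Algorithm 2:** `DiffPlan`$(\epsilon,\delta)$

*Initialization.* For a general knapsack, build the grid problem. Choose any $\pi$ and mark all actions active. Set $k^*=\lceil\log_2(2/\epsilon)\rceil$. Let $J$ be the least odd integer with $J\ge8\log\big(k^*MK(K+3)/\delta'\big)$.

For $k=1,\dots,k^*$, with $\beta=2^{1-k}$ and $\alpha=\beta/(8d)$:

1. Run `Compare` with parameters $\alpha,J$ on $F_{\pi_{h,a}}-F_{\pi_h}$, for all $h$ and all active $a$. Call the results $\hat D(h,a)$.
2. Draw $36d^2J$ fresh samples of every item. Let $\hat E_{h,a}$ denote the resulting empirical average over the next state.
3. Put $\hat W=0$ at the end of a run. Going backwards through the layers, compute $\hat Q(h,a)=\hat D(h,a)+\hat E_{h,a}\hat W$ for active $a$. Let $\pi'(h)$ be a maximizer, and let $\hat W(h)$ be the maximum, clipped to $[-\beta,2\beta]$.
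4. Deactivate each $a\ne\pi'(h)$ with $\hat D(h,a)<-2\beta$. Replace $\pi$ by $\pi'$.

Return $\pi$.

## 5 $\epsilon$-CRITICAL ALLOCATIONS

Call a positive vector $n$ *$\epsilon$-critical on $\mathcal H$* if, for every $h\in\mathcal H$ and all policies $\Pi,\Pi'$ from $h$,
$$\sum_i\frac{\sigma_i^2(F_\Pi-F_{\Pi'})}{n_i}\le\big(\Delta(\Pi)+\Delta(\Pi')+\epsilon\big)^2.\tag{1}$$
The complexity of the instance is
$$T_{\mathcal H}(\nu,\epsilon)=\inf\Big\{\sum_in_i:\ n\text{ is }\epsilon\text{-critical on }\mathcal H\Big\}.$$
We drop the arguments when they are clear. Since $\sum_i\sigma_i^2(G)\le1$, we always have $T_{\mathcal H}\le K/\epsilon^2$.

The complexity can be far smaller. Consider a layered problem whose smallest positive gap is $\Delta_{\min}$. If the optimal policies from each state all have the same main effects, then $T_{\mathcal H}\le K/\Delta_{\min}^2$ for every $\epsilon$. This covers ties caused by reordering items that are sure to fit. If two optimal policies from a state in $\mathcal H$ have different main effects, then $T_{\mathcal H}$ grows like $1/\epsilon^2$.

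**Theorem 5** *For every knapsack or layered problem, every $\mathcal H$ and every instance $\nu$,*
$$N^*_{\mathcal H}\ \ge\ \Big(\frac{T_{\mathcal H}}{32}-\frac{2K}{\epsilon}\Big)\log\frac1{4\delta}.$$

## 6 ANALYSIS

We now state the guarantees for `DiffPlan`. All proofs are in the supplementary material.

**Theorem 6** *Let $\mathcal H$ be the set of all states in either of the following settings:*

- *(a) a knapsack with arbitrary laws as in Section 2, with $L=d\log K+\log\frac1{\epsilon\delta}$;*
- *(b) a layered problem, with $L=\log\frac{MK}{\epsilon\delta}$.*

*Then `DiffPlan` is $(\epsilon,\delta)$-correct on $\mathcal H$, and on every instance*
$$E_\nu\tau\le c\,d^2L\Big(T_{\mathcal H}\log\frac2\epsilon+\frac K\epsilon\Big).$$

The algorithm can also be interrupted. With probability at least $1-\delta$, the plan held after each round $k$ is $(2^{-k}+\epsilon/2)$-optimal.

Theorems 5 and 6 together give our main result. The competitor has the same $\epsilon$, the same $\delta$ and the same capacity as `DiffPlan`.

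**Corollary 7** *In the settings of Theorem 6, on every instance,*
$$E_\nu\tau\le c\,d^2L\log\frac2\epsilon\,\Big(\frac{N^*_{\mathcal H}}{\log(1/\delta)}+\frac K\epsilon\Big).$$
*For the knapsack this is $\tilde O(d^3)\big(N^*_{\mathcal H}+K\log(1/\delta)/\epsilon\big)$. For finite episodic MDPs the factor is $\tilde O(d^2)$.*

When only the initial state matters, we can apply `Compare` to whole policies.

**Proposition 8** *Suppose each item has a known finite list of sizes. Let $\mathcal H_0=\{(\emptyset,B)\}$, and let $\mathcal P$ be the finite set of policies from this state that discard no budget. There is an algorithm that is $(\epsilon,\delta)$-correct on $\mathcal H_0$ with*
$$E_\nu\tau\le c\log\frac{K|\mathcal P|}{\epsilon\delta}\,\Big(T_{\mathcal H_0}\log\frac2\epsilon+\frac{K\sqrt d}\epsilon\Big).$$

Once $\delta\le\epsilon/(K|\mathcal P|)$, the leading term is within $O(\log(2/\epsilon))$ of that in Theorem 5. The next section shows that this cannot be extended to constant $\delta$.

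## 7 LIMITS OF ADAPTIVITY

**Theorem 9** *Let $\delta=1/8$ and $\epsilon\le1/64$. For each row below there is a class of instances containing a finite family with two properties. Every member has $N^*_{\mathcal H}\le N_1$. Every correct algorithm makes at least $N_2$ calls in expectation on some member.*

| | Problem | $\mathcal H$ | $N_1$ | $N_2$ |
|---|---|---|---|---|
| (i) | knapsack, $d=3$, $K=\Theta(1/\epsilon)$ | initial state | $\tilde O(\epsilon^{-2})$ | $\Omega(\epsilon^{-3})$ |
| (ii) | knapsack, $d=2$, $K\ge4$ | all states | $O(1/\epsilon)$ | $\Omega(K/\epsilon)$ |
| (iii) | knapsack, $2\le d\le1/\epsilon$, $K=2(d-1)$ | all states | $\tilde O(\epsilon^{-2})$ | $\Omega(d\epsilon^{-2})$ |
| (iv) | episodic MDP, $d^2\le1/\epsilon$, $K=2d^2$ | all states | $\tilde O(\epsilon^{-2})$ | $\Omega(d^2\epsilon^{-2})$ |

Row (ii) shows that the additive term in Corollary 7 is needed. In the other rows $K/\epsilon=O(\epsilon^{-2})$, so that term cannot account for the gap.

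Row (i) shows that, for the initial state alone, a bound of the form in Corollary 7 needs a factor of nearly $1/\epsilon$. At fixed depth, the worst-case bound $\tilde O(K/\epsilon^2)$ already attains this factor. Row (iii) shows that the knapsack needs a factor of nearly $d$. Row (iv) shows that our factor for episodic MDPs is optimal up to logarithms.

## 8 CONCLUSION

We have characterized the number of samples needed to plan from every state of a given stochastic knapsack, up to a factor $\tilde O(d^3)$ and an additive term of order $K\log(1/\delta)/\epsilon$. One algorithm achieves this on all instances, for every $\delta\le1/8$ and without assuming discrete sizes. At constant confidence, no algorithm can do the same for the initial state alone.

Two questions remain. The best factor for the knapsack lies between $d$ and $d^3$, up to logarithms, and we have not determined it. We also do not know whether a comparable guarantee is possible with running time subexponential in $d$.

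## Supplementary Material

## A Proofs of Theoretical Results

We use the Hoeffding decomposition. A square-integrable function of independent variables can be written almost surely as $G=\sum_{A\subseteq I}G_A$. Here $G_A$ depends only on the variables in $A$ and integrates to zero in each of them. The terms are orthogonal, $G_\emptyset=EG$, and $G_{\{i\}}$ is the main effect $G_i$. Writing $\|\cdot\|$ for the $L^2$ norm, $|G|\le1$ implies $\sum_A\|G_A\|^2\le1$.

### A.1 Comparing Two Policies

**Proof of Lemma 1.** Every assembled scenario has law $\nu$, so $\hat G$ is unbiased. Consider two evaluations of terms $G_A$ that differ in the set $A$ or in the samples used. Some sample appears in only one of them, and integrating over it shows that they are orthogonal. Hence
$$\operatorname{Var}\hat G=\sum_{A\ne\emptyset}\frac{\|G_A\|^2}{\prod_{i\in A}n_i}.$$
The sets with $|A|\ge2$ contribute at most $1/m^2$. □

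**Proof of Lemma 2.** Let $q_i$ and $q_i'$ be the probabilities that $\Pi$ and $\Pi'$ play item $i$. Whether $\Pi$ plays $i$ is determined by the other items, and if it does not, its reward does not depend on $X_i$. Thus $E[F_\Pi\mid X_i]$ ranges over an interval of length at most $q_i$. It follows that $|G_i|\le w_i:=q_i+q_i'$. Since $\sum_iq_i\le d$ and $\sum_iq_i'\le d$, we have $\sum_iw_i^2\le4d$.

Fix $i$, with samples $X_i^1,\dots,X_i^m$. Let $Y_j$ be the average of $G$ over the assembled scenarios that use $X_i^j$. Then $\hat\sigma_i$ is the empirical standard deviation of $Y_1,\dots,Y_m$. We can write
$$Y_j=Z+G_i(X_i^j)+Z_j,$$
where $Z$ collects the terms with $i\notin A$ and does not depend on $j$. The term $Z_j$ collects those with $i\in A$ and $|A|\ge2$. By the orthogonality above,
$$EZ_j^2=\omega_i^2:=\sum_{A\ni i,\ |A|\ge2}\|G_A\|^2m^{1-|A|}.$$
Since $km^{1-k}\le2/m$ for $k,m\ge2$, we get $\sum_i\omega_i^2\le2/m$.

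Let $\mu$ and $Q$ be the empirical means of $G_i(X_i^j)$ and $G_i(X_i^j)^2$. The empirical standard deviation is a seminorm bounded by the root mean square, so
$$|\hat\sigma_i-\sigma_i|\le\Big(\frac1m\sum_jZ_j^2\Big)^{1/2}+|\mu|+|\sqrt Q-\sigma_i|.$$
We have $E\mu^2\le w_i^2/m$. If $\sigma_i>0$, then
$$E(\sqrt Q-\sigma_i)^2\le\frac{\operatorname{Var}Q}{\sigma_i^2}\le\frac{EG_i^4}{m\sigma_i^2}\le\frac{w_i^2}m,$$
and if $\sigma_i=0$ the left side vanishes. Therefore $E(\hat\sigma_i-\sigma_i)^2\le3(\omega_i^2+2w_i^2/m)$. The sum over $i$ is at most $3(2+8d)/m\le30d/m$. □

**Proof of Proposition 3.** If each of $J$ independent estimates lies in an interval with probability at least $3/4$, their median misses it with probability at most $e^{-J/8}$.

For each $G$, put $e_i^2=4E(\hat\sigma_i-\sigma_i)^2$, so that $\sum_ie_i^2\le120d/m$. By Markov's inequality and the median bound, all the inequalities $|\tilde\sigma_i-\sigma_i|\le e_i$ hold except with probability $PKe^{-J/8}$. Condition on an outcome of step 2 for which they hold.

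By Lemma 1, each estimate in step 4 has variance at most
$$2\sum_i\frac{\tilde\sigma_i^2}{n_i}+\frac2m\sum_ie_i^2+\frac1{m^2}\le\frac{\alpha^2}8+\frac{241d}{m^2}\le\frac{\alpha^2}4.$$
Chebyshev's inequality and the median bound give accuracy $\alpha$, except with probability $Pe^{-J/8}$.

The vector $n_i=64\gamma^2n_i^\circ/\alpha^2+4m$ is feasible in step 3, because
$$\sum_i\frac{\tilde\sigma_i^2}{n_i}\le\frac{\alpha^2}{32}+\frac{60d}{m^2}\le\frac{\alpha^2}{16}.$$
Adding step 2 and the rounding, and using $5m+1\le231\sqrt d/\alpha$, gives the first bound on the calls.

For the second, each repetition has $\sum_i\hat\sigma_i^2\le1$, by the Hoeffding decomposition under the empirical law. A median of non-negative numbers is at most twice their mean, so $\sum_i\tilde\sigma_i^2\le2$. Thus $n_i=32/\alpha^2+m$ is always feasible. □

### A.2 The Grid

**Proof of Lemma 4.** Fix $S$ and let $\phi(b)=v^*(S,b)$, which is non-decreasing. Say that a scenario *hits* an interval if some set of at most $d$ items has its total size there.

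Let $b_1<b_2$, and run an optimal policy for $b_2$ with budget $b_1$. Its reward changes only if a cumulative size falls in $(b_1,b_2]$. Hence
$$\phi(b_2)-\phi(b_1)\le P\big(X\text{ hits }(b_1,b_2]\big).\tag{2}$$
In particular, $\phi$ is right-continuous.

Put $y_j=j\alpha_0/2$ and $z_j=\min\{b:\phi(b)\ge y_j\}$. Consider the indices $j$ for which $y_j>\phi(0)$ and $z_{j+1}$ exists. There are at most $2/\alpha_0$ of them. Applying (2) with $b_2=z_{j+1}$ and $b_1\uparrow z_j$ shows that $[z_j,z_{j+1}]$ is hit with probability at least $\alpha_0/2$. There are at most $K^d$ sets $S$. So all these intervals contain grid points, except with probability
$$(2K^d/\alpha_0)e^{-m_0\alpha_0/2}\le\delta'.$$

If $\phi(b)-\phi(\langle b\rangle)>\alpha_0$, some $j$ satisfies $\phi(\langle b\rangle)<y_j<y_{j+1}\le\phi(b)$. Then $[z_j,z_{j+1}]\subseteq(\langle b\rangle,b]$, and the latter interval has no grid point. □

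### A.3 The Lower Bound

We use Lemma 1 of Kaufmann et al. (2016). Let $N_i$ be the number of calls to item $i$, and let $\nu_i$ and $\nu_i'$ be mutually absolutely continuous for each $i$. Then every event $\mathcal E$ determined by the run satisfies
$$\sum_iE_\nu[N_i]\,\mathrm{KL}(\nu_i,\nu_i')\ge\mathrm{kl}\big(P_\nu(\mathcal E),P_{\nu'}(\mathcal E)\big),\tag{3}$$
where $\mathrm{kl}$ is the binary relative entropy.

**Proof of Theorem 5.** Take a correct algorithm with $E_\nu\tau<\infty$. Put $\ell=\log\frac1{4\delta}$ and $n_i=E_\nu N_i+2\ell/\epsilon$. We show that $32n/\ell$ is $\epsilon$-critical, which gives the theorem.

Suppose not. Then there are policies $\Pi,\Pi'$ from some $h\in\mathcal H$ such that, with $G=F_\Pi-F_{\Pi'}$ and $\gamma=\Delta(\Pi)+\Delta(\Pi')+\epsilon$,
$$\Sigma:=\sum_i\sigma_i^2(G)/n_i>32\gamma^2/\ell.$$

*Two nearby instances.* Set $t=4\gamma/\Sigma$ and $u_i=tG_i/n_i$. Then $t<\ell/(8\epsilon)$ and $|G_i|\le2$, so $|u_i|\le1/8$. Also
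$$\sum_in_i\|u_i\|^2=t^2\Sigma<\ell/2,\qquad U:=\sum_i\|u_i\|^2<\epsilon/4.\tag{4}$$
Let $\nu^\pm_i$ have density $1\pm u_i$ with respect to $\nu_i$. Both instances belong to the class.

For any $F$ with values in $[0,1]$, expanding the product of the densities gives
$$E_{\nu^\pm}F=EF\pm\sum_iE[Fu_i]+E\Big[F\sum_{|A|\ge2}\prod_{i\in A}(\pm u_i)\Big].$$
The products are orthogonal. By Cauchy–Schwarz, the last term has absolute value at most $(e^U-1-U)^{1/2}\le U<\epsilon/4$.

*No policy is good for both.* Write $V_\pm$ for values under $\nu^\pm$. For any policy $\hat\Pi$ from $h$ the linear terms cancel, so
$$V_+(\hat\Pi)+V_-(\hat\Pi)\le2v^*(h)+\epsilon/2.$$
On the other hand, $\sum_iE[Gu_i]=t\Sigma=4\gamma$, so
$$V_+(\Pi)+V_-(\Pi')\ge2v^*(h)-\Delta(\Pi)-\Delta(\Pi')+4\gamma-\epsilon/2\ge2v^*(h)+7\epsilon/2.$$
The gaps of $\hat\Pi$ under $\nu^+$ and $\nu^-$ therefore sum to at least $3\epsilon$.

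*Change of measure.* Let $\mathcal E_\pm$ be the event that the policy returned at $h$ is $\epsilon$-optimal for $\nu^\pm$. These events are disjoint, so one has probability at most $1/2$ under $\nu$. That event has probability at least $1-\delta$ under its own instance. The right side of (3) is then at least $\mathrm{kl}(1/2,1-\delta)\ge\ell/2$.

However, $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, so $\mathrm{KL}(\nu_i,\nu_i^\pm)\le\|u_i\|^2$. By (4), the left side of (3) is less than $\ell/2$. This is a contradiction. □

### A.4 Theoretical Results for `DiffPlan`

**Proof of Theorem 6.** Let $v(h)$ and $Q(h,a)$ be the optimal state and action values of the layered problem on which the algorithm runs. In setting (b), $v=v^*$. In setting (a), condition on a grid for which Lemma 4 holds. A run involves at most $d$ roundings, so backward induction gives
$$0\le v^*(S,b)-v(S,\langle b\rangle)\le d\alpha_0=\epsilon/2.\tag{5}$$

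Write $W(h)=v(h)-V(\pi_h)$ and $D(h,a)=V(\pi_{h,a})-V(\pi_h)$. Let $E_{h,a}$ denote the true expectation over the next state. Then
$$Q(h,a)-V(\pi_h)=D(h,a)+E_{h,a}W.\tag{6}$$

We maintain two invariants at the start of each round.

- **(I1)** $0\le W(h)\le\beta$ at every state.
- **(I2)** All optimal actions are active, and every active action has $v(h)-Q(h,a)\le8\beta$.

Both hold initially, when $\beta=1$. Assume that they hold in a given round, and condition on the earlier rounds.

*The comparisons.* By (5) and the invariants, $\Delta(\pi_h)\le\beta+\epsilon/2$, and $\Delta(\pi_{h,a})\le9\beta+\epsilon/2$ for active $a$. Every round has $\beta>\epsilon/2$. Hence, by (1), any $\epsilon$-critical allocation satisfies the hypothesis of Proposition 3 with $\gamma=14\beta=112d\alpha$. Choose one of total at most $T_{\mathcal H}+1$. Except with probability $MK(K+1)e^{-J/8}$, we obtain $|\hat D-D|\le\alpha$ for all active actions, using at most
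$$cJ\big(d^2T_{\mathcal H}+d^2+Kd^{3/2}/\beta\big)\tag{7}$$
calls.

*The transitions.* Condition also on $\hat D$. Fix $h$ and $a$, and let $i$ be the item that $a$ reveals. Item $i$ is never revealed afterwards. The values of $\hat W$ at the possible next states are therefore independent of the samples of $i$ drawn in step 2. They lie in an interval of length $3\beta$. By Hoeffding's inequality,
$$P\big(|\hat E_{h,a}\hat W-E_{h,a}\hat W|>\alpha\big)\le2\exp\Big(-\frac{72d^2J\alpha^2}{9\beta^2}\Big)=2e^{-J/8}.$$
Assume from now on that none of these deviations occurs and that the comparisons succeed.

*Invariant (I1).* By (6) and (I2), $W(h)$ is the maximum of $D(h,a)+E_{h,a}W$ over active actions. Each layer introduces two errors of size at most $\alpha$. Backward induction thus gives, for $h$ in layer $t$,
$$\Big|\max_a\hat Q(h,a)-W(h)\Big|\le2\alpha(d-t)\le\beta/4.$$
In particular, the clipping has no effect.

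Let $W'(h)=V(\pi'_h)-V(\pi_h)$. It satisfies
$$W'(h)=D(h,\pi'(h))+E_{h,\pi'(h)}W'.$$
Since $\hat W(h)=\hat Q(h,\pi'(h))$, the same induction gives $|W'-\hat W|\le\beta/4$. Therefore
$$v(h)-V(\pi'_h)=W(h)-W'(h)\le\beta/2.$$

*Invariant (I2).* By (6), an optimal action has $D(h,a)=W(h)-E_{h,a}W\ge-\beta$, so it stays active. An action with $\hat D(h,a)\ge-2\beta$ has $D(h,a)\ge-3\beta$, and so
$$v(h)-Q(h,a)\le W(h)-D(h,a)\le4\beta.$$
The action $\pi'(h)$ loses at most $\beta/2$. Both invariants thus hold with $\beta/2$ in place of $\beta$.

*Correctness.* By the choice of $J$, the probability that the grid or any round fails is at most $2\delta'=\epsilon\delta$. Otherwise, (I1) and (5) show that the plan after round $k$ is $(2^{-k}+\epsilon/2)$-optimal. The final plan is $\epsilon$-optimal.

*Number of calls.* In both settings $J\le cL$, and the grid costs $Km_0\le cKdL/\epsilon$ calls. If nothing fails, summing (7) and the $36Kd^2J$ calls of step 2 over the rounds gives the stated bound. In every case, the last part of Proposition 3 bounds the total by $cLKd^2/\epsilon^2$. Failures have probability at most $\epsilon$, so they add at most $cLKd^2/\epsilon$ to the expectation. □

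**Proof of Corollary 7.** For $\delta\le1/8$ we have $\log\frac1{4\delta}\ge\frac13\log\frac1\delta$. Theorem 5 then gives
$$T_{\mathcal H}\le\frac{96N^*_{\mathcal H}}{\log(1/\delta)}+\frac{64K}\epsilon.$$
Substitute this in Theorem 6. The ratio $L/\log(1/\delta)$ is $\tilde O(d)$ for the knapsack and $\tilde O(1)$ for episodic MDPs. □

**Proof of Proposition 8.** Start with all of $\mathcal P$ active. In round $k=1,\dots,\lceil\log_2(1/\epsilon)\rceil$, put $\beta=2^{1-k}$ and $\alpha=\beta/8$. Compare every active policy with one fixed active policy. Keep those whose estimate is within $2\alpha$ of the largest. At the end, return any survivor.

If the estimates are accurate, an optimal policy always survives, and each survivor has gap at most $4\alpha=\beta/2$. Active policies thus have gap at most $\beta$ at the start of a round. Since $\beta>\epsilon$, Proposition 3 applies with $\gamma=3\beta$.

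Choose $J$ of order $\log\big(K|\mathcal P|/(\epsilon\delta)\big)$ so that the total failure probability is at most $\epsilon\delta$. Sum the costs over the rounds, treating failures as in Theorem 6. □

### A.5 Limits of Adaptivity

We need two standard tools. The first is a form of Levin's work investment strategy (see Goldreich, 2014).

**Lemma 10** *Consider $m$ distributions on $[0,1]$ with unknown means $\mu_j$ and given reference values $\mu_j^0$. Write $e_j=|\mu_j-\mu_j^0|$. For $\alpha,\rho\in(0,1/2]$, there is a test with $O\big(\alpha^{-2}\log^4\frac1{\alpha\rho}\big)$ samples that, with probability at least $1-\rho$, accepts if all $e_j=0$ and rejects if $\frac1m\sum_je_j^2>\alpha^2$.*

*Proof:* Let $\kappa=\lceil\log_2(2/\alpha)\rceil$ and $\eta_k=2^{-k}$ for $1\le k\le\kappa$. At level $k$, draw $\lceil6\kappa\eta_k^2\alpha^{-2}\log(2/\rho)\rceil$ indices uniformly at random. Estimate each of their means to within $\eta_k/2$, with total failure probability at most $\rho/2$. Reject if some estimate is more than $\eta_k/2$ from its reference value. Hoeffding's inequality gives the sample bound and the claim about acceptance.

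Let $p_k$ be the fraction of indices with $e_j>\eta_k$. Then
$$\frac1m\sum_je_j^2\le\frac{\alpha^2}4+4\sum_kp_k\eta_k^2.$$
If the left side exceeds $\alpha^2$, some level has $p_k\ge\alpha^2/(6\kappa\eta_k^2)$. That level draws such an index with probability at least $1-\rho/2$. □

The second tool is Assouad's argument.

**Lemma 11** *Let $\xi\le1/8$. Consider $m$ pairs of coins, where pair $k$ has means $a_k+\xi$ and $a_k-\xi$ in an unknown order and $a_k\in[1/4,3/4]$. Suppose that, for every choice of orders, an algorithm guesses them with an expected fraction of errors at most $1/4$. Then for some choice it uses at least $m/(74\xi^2)$ samples in expectation.*

*Proof:* The two coins of a pair have relative entropy at most $37\xi^2$. Let $N_k$ count the samples from pair $k$. By (3) and Pinsker's inequality, the error probabilities for pair $k$ before and after swapping it sum to at least $1-(37\xi^2EN_k/2)^{1/2}$. Average over $k$ and all orders, and let $\bar N$ be the average number of samples. Jensen's inequality gives $1/2\ge1-(37\xi^2\bar N/(2m))^{1/2}$. □

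**Proof of Theorem 9.** In each case the class consists of all laws on the outcome sets described. In (i), (iii) and (iv), put $\xi=8\epsilon$ and let the family range over all orders of the pairs.

The algorithm tailored to a member $\nu^0$ first runs tests that $\nu^0$ passes with high probability. If they pass, it returns the optimal plan for $\nu^0$. Otherwise it runs `DiffPlan` with confidence parameter $1/16$. In (i), (iii) and (iv), this fallback has cost polynomial in $1/\epsilon$. We give the tests error probability $\epsilon^{c}$ for a large $c$, which makes the expected cost of the fallback on $\nu^0$ negligible. It then suffices to test conditions under which the plan for $\nu^0$ is $\epsilon$-optimal. We write $e_j$ for the deviation of the $j$th Bernoulli mean from its value in $\nu^0$.

**(i)** Let $m=\lfloor1/(32\epsilon)\rfloor\ge2$, $B=12m$ and $\theta=5m$. Item 0 has reward $1/2$ and size $6m-k$, with $k$ uniform on $\{1,\dots,m\}$. For each $k$ there is a pair of items of size $6m+k$. Their rewards are $\frac12\mathrm{Ber}(a_k\pm\xi)$, where $a_k=1/4+k/(2m)$. At most one paired item fits.

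On every instance in the class it is optimal to start with item 0. Indeed, suppose a paired item has Bernoulli mean $\mu$ and fits together with item 0 with probability $p$. Playing it first yields $(\mu+p)/2$, while playing it second yields $(1+p\mu)/2$, which is at least as large.

On the family, starting with a paired item loses at least $(m-1)/(8m)>\epsilon$. After outcome $k$ of item 0, any choice but the better item of pair $k$ loses at least $\min\{\xi,1/(4m)\}=\xi$. An $\epsilon$-optimal policy therefore identifies all but $m/8$ of the orders. Since $\delta=1/8$, Lemma 11 gives $N_2=\Omega(\epsilon^{-3})$.

The tailored algorithm tests that each size of item 0 has probability at most $2/m$. By Chernoff's bound this takes $\tilde O(m)$ calls. It also applies Lemma 10 to the $2m$ paired items with $\alpha=\epsilon/5$. Suppose both conditions hold, and let $j(k)$ be the better item of pair $k$ in $\nu^0$. The Bernoulli mean of an item $j$ in pair $k'\le k$ exceeds that of $j(k)$ by at most
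$$e_{j(k)}+\Big(e_j-\frac{k-k'}{2m}\Big)^+.$$
Also $\sum_{l\ge0}(e_j-l/(2m))^+\le e_j+me_j^2$. The gap of the policy for $\nu^0$ is thus at most
$$\frac1m\Big(2\sum_je_j+m\sum_je_j^2\Big)\le4\alpha+2m\alpha^2\le\epsilon.$$

**(ii)** All items have size $B=\theta$ and Bernoulli rewards, so only the initial state involves a choice. In member $j$, item $j$ has mean 1 and the others have mean $1-2\epsilon$.

The tailored test draws $\lceil3/\epsilon\rceil$ samples of item $j$ and passes if all rewards equal 1. Member $j$ always passes. An item with mean below $1-\epsilon$ passes with probability less than $1/16$. Hence $N_1=O(1/\epsilon)$.

Suppose a correct algorithm makes at most $N$ calls in expectation on every member. Halt it after $8N$ calls. On member $j$ it then fails to select $j$ with probability at most $1/4$.

Run the halted algorithm on the instance in which all means are $1-2\epsilon$. By averaging, there is a $j$ that is neither selected nor sampled more than $1/(8\epsilon)$ times, with probability at least $1-1/K-64\epsilon N/K$. The first $\lfloor1/(8\epsilon)\rfloor$ rewards of $j$ all equal 1 with probability at least $3/4$. On both events, the run can be coupled to agree with a run on member $j$. Hence
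$$1/4\ge3/4-1/K-64\epsilon N/K,$$
which gives $N\ge K/(256\epsilon)$.

**(iii)** Let $m=d-1$, $B=m$ and $\theta=1$. There are $m$ pairs of unit-size items with rewards $\frac1m\mathrm{Ber}(1/2\pm\xi)$.

A policy from the initial state collects a fixed set of at most $m$ items. If it is $\epsilon$-optimal, it misses at most $\epsilon m/(2\xi)=m/16$ better items. It then includes at most $m/16$ worse items. So it identifies all but $m/8$ orders, and Lemma 11 gives $N_2=\Omega(d/\epsilon^2)$.

The tailored algorithm applies Lemma 10 with $\alpha=\epsilon/4$. If the tested condition holds, the value of any policy from any state differs from its value in $\nu^0$ by at most $\frac1m\sum_je_j\le\epsilon/2$. The plan for $\nu^0$ is therefore $\epsilon$-optimal.

**(iv)** There are $d$ layers of $d$ states. Each state has a pair of actions with rewards $\frac1d\mathrm{Ber}(1/2\pm\xi)$. The next state is uniform and independent of the reward.

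Given a plan, guess the order at a state as follows. Draw a uniformly random sequence of earlier states, starting in layer 0, and read off the action that the plan takes after this history. The average gap over states in layer 0 equals $2\xi$ times the expected fraction of wrong guesses. For an $\epsilon$-optimal plan this fraction is at most $1/16$. Lemma 11 with $d^2$ pairs gives $N_2=\Omega(d^2/\epsilon^2)$.

The tailored algorithm tests three conditions:

1. Every transition probability is at most $2/d$. This takes $\tilde O(d^3)$ calls.
2. Every $e_j$ is at most $\epsilon d/8$. This takes $\tilde O(K/(\epsilon d)^2)$ calls.
3. The mean of the $e_j^2$ is at most $(\epsilon/16)^2$, using Lemma 10.

Each test costs $\tilde O(\epsilon^{-2})$. Suppose the conditions hold. Replace the mean rewards by those of $\nu^0$, keeping the true transitions. The value of any policy from any state changes by at most
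$$\frac1d\Big(\max_je_j+\frac2d\sum_je_j\Big)\le\frac\epsilon8+\frac\epsilon4.$$
After this replacement the plan for $\nu^0$ is optimal, since it takes the largest possible mean reward at every step. Its true gap is therefore at most $3\epsilon/4$. □
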